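# A sharp reliability bound for the effective order estimate in the Krylov approximation of φ-functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effective order estimate is a one-point quadrature of the defect integral, which bounds the error of the Krylov approximation to $\varphi_p(tA)v$. So far it has been justified under a monotonicity assumption. We determine its worst case without this assumption, for dissipative matrices in exact arithmetic, when the step size is the first time at which the estimate per unit step reaches the tolerance. For Krylov dimension $m$, the true error per unit step exceeds the tolerance by at most an explicit factor, which is $\ln m+\ln\ln m+O(1)$ for fixed $p$. For the exponential and $m=30$ this factor is below $5.06$. Conversely, for fixed $p$ and $m\to\infty$, we construct real skew-symmetric tridiagonal matrices and tolerances for which the factor is $(1-o(1))\ln m$. Thus a logarithmic safety factor makes the step size rule rigorous, and no asymptotically smaller factor does. In the examples the defect is positive and increasing throughout the step.

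## 1 Introduction

**Overview of prior work.** Krylov approximations to the matrix exponential and to $\varphi$-functions are usually combined with an a posteriori error estimate, which selects the Krylov dimension or the step size. Early estimates use a series expansion of the error [12]. Many others use the defect, or residual, with respect to the underlying differential equation [1, 3, 6, 7]. For later developments see [2, 11], and for a contour integral approach in the Hermitian case see [4].

For a dissipative matrix, the error is bounded by the integral of the modulus of the defect. The generalized residual estimate [7] amounts to the right-endpoint rectangle rule for this integral. For short steps it is too large by the factor $m+p$. Jawecki, Auzinger and Koch [10] removed this factor by means of the *effective order*, the slope of the defect in a double-logarithmic plot.

Jawecki [9] extended the effective order estimate to $\varphi$-functions and found it particularly tight in his experiments. There, the step size is the smallest $t$ at which the estimate equals $t\cdot\mathrm{tol}$. He shows that the estimate is an upper bound as long as the effective order is nonnegative and decreasing, and he verifies this behavior for $t\to0$. Beyond that regime, he points to oscillations of the defect as a possible source of failure. To our knowledge, it has not been established whether this step size rule can miss the tolerance, or by how much.

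**Overview of the results.** Throughout, the matrix is dissipative, arithmetic is exact, and the step size is chosen as in [9]. Section 2 fixes the notation.

In Section 3 we prove that the error per unit step is at most $\Theta_{p,m}\cdot\mathrm{tol}$, with an explicit constant $\Theta_{p,m}$ which is asymptotic to $\ln m$ for fixed $p$ (Theorem 1). No monotonicity is assumed, and the constant does not depend on the matrix or the tolerance. We also note that for real Ritz values the factor can be replaced by $1$.

Section 4 contains the main result. For fixed $p$ and $m\to\infty$, the bound is sharp, including the leading constant, already for real skew-symmetric matrices (Theorem 2). This concerns the true error and not only the defect integral. The difficulty is that the defect cannot be prescribed freely, since the Ritz values determine it up to a constant. We place the Ritz values so that a contour integral for the defect has a geometric sequence of saddle points with prescribed contributions. This construction is carried out in Appendices A and B.

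## 2 Problem statement and the effective order estimate

Let $A$ be a dissipative complex matrix, i.e., $A+A^*$ is negative semidefinite. Let $\beta=\|v\|_2>0$, $p\in\mathbb N_0$ and $m\ge2$. We assume that $m$ steps of the Arnoldi method run without breakdown,
$$AV_m=V_mH_m+h\,v_{m+1}e_m^*,\qquad h=h_{m+1,m}>0 .$$
The Ritz values $\lambda_1,\dots,\lambda_m$ are the eigenvalues of $H_m$ and satisfy $\operatorname{Re}\lambda_j\le0$. We write $\gamma_m>0$ for the product of the subdiagonal entries of $H_m$. With $\varphi_p(z)=\sum_{j\ge0}z^j/(j+p)!$, the error and the scalar defect are
$$l_{p,m}(t)=\beta V_m\varphi_p(tH_m)e_1-\varphi_p(tA)v,\qquad \delta_{p,m}(t)=\beta t^pe_m^*\varphi_p(tH_m)e_1 .$$

**The defect integral.** We use the following results from [9, Theorem 1, Corollaries 1 and 2]:
$$l_{p,m}(t)=-\frac h{t^p}\int_0^te^{(t-s)A}v_{m+1}\,\delta_{p,m}(s)\,ds, \tag{2.1}$$
$$\|l_{p,m}(t)\|_2\le L_{p,m}(t):=\frac h{t^p}\int_0^t|\delta_{p,m}(s)|\,ds, \tag{2.2}$$
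$$\delta_{p,m}(t)=\beta\gamma_m\,d(t),\qquad d(t):=\exp_t[\lambda_1,\dots,\lambda_m,0_p]. \tag{2.3}$$
Here $d(t)$ is the divided difference of $z\mapsto e^{tz}$ over the Ritz values and $p$ zeros. Its Laplace transform is $1/\omega(z)$, where $\omega(z)=z^p\prod_{j}(z-\lambda_j)$. The quotient $d(t)/t^{m+p-1}$ is an entire function of $t$ and the nodes, with value $1/(m+p-1)!$ at $t=0$.

**The step size rule.** The effective order and the effective order estimate [9, Subsection 4.1] are
$$\rho(t)=t\operatorname{Re}\frac{d'(t)}{d(t)},\qquad \zeta_{p,m}(t)=\frac{h\,t^{1-p}|\delta_{p,m}(t)|}{1+\rho(t)},$$
wherever the denominators do not vanish. Given $\mathrm{tol}>0$, let $t_*$ be the smallest $t>0$ with $\zeta_{p,m}(t)=t\cdot\mathrm{tol}$, and let $t_*=\infty$ if there is none. This is the step size $t(m)$ of [9, Section 5]. In terms of
$$Q(t)=\frac{t^{-p}|d(t)|}{1+\rho(t)},\qquad \tau=\frac{\mathrm{tol}}{\beta h\gamma_m},$$
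it is the first solution of $Q(t)=\tau$. Moreover,
$$\frac{L_{p,m}(t)}{t\cdot\mathrm{tol}}=\frac1{\tau t^{p+1}}\int_0^t|d(s)|\,ds. \tag{2.4}$$

We study the worst-case factor
$$C_{p,m}=\sup\frac{\|l_{p,m}(t_*)\|_2}{t_*\cdot\mathrm{tol}},$$
where the supremum is over all $A$, $v$ and $\mathrm{tol}$ as above with $t_*<\infty$.

## 3 An upper bound on the error at the selected step size

We need two propositions. The identity in the first is of a known type; compare [14, Section 6].

**Proposition 1.** *Let $W(t)=p+\sum_{j=1}^me^{t\lambda_j}$. For $t\ge0$,*
$$t\,d(t)=\int_0^tW(t-s)\,d(s)\,ds,\qquad\text{and hence}\qquad t|d(t)|\le(m+p)\int_0^t|d(s)|\,ds. \tag{3.1}$$

*Proof.* The Laplace transforms of the two sides of the identity are $-(1/\omega)'$ and $(\omega'/\omega)(1/\omega)$. The inequality follows from $|W|\le m+p$. ∎

**Proposition 2.** *Let $G(t)=t|d(t)|$ and $q=p+1$. For finite $t\in(0,t_*]$ we have $d(t)\ne0$, $\rho(t)>-1$ and $Q(t)\le\tau$. Furthermore,*
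$$\frac1{G(s)}\ge\frac1{G(t)}+\frac{s^{-q}-t^{-q}}{q\tau}\qquad\text{for }0<s\le t. \tag{3.2}$$

*Proof.* As $t\to0$, we have $\rho(t)\to m+p-1$ and $Q(t)=O(t^{m-1})$. Let $(0,t_1)$ be the maximal interval on which $d\ne0$, $\rho>-1$ and $Q<\tau$. On this interval $G'=(1+\rho)|d|>0$.

If $t_1$ is finite, it follows that $d(t_1)\ne0$, and by continuity $1+\rho(t_1)\ge t_1^{-p}|d(t_1)|/\tau>0$. Maximality then forces $Q(t_1)=\tau$. Thus $t_1=t_*$ in all cases.

The inequality $Q(s)\le\tau$ can be written as $-(1/G)'(s)\ge s^{-q-1}/\tau$. Integration gives (3.2). ∎

For $R>0$ define the increasing function
$$\Lambda(R)=\int_0^1\frac{du}{1-u+u/R}=\frac{R\ln R}{R-1},\qquad\Lambda(1)=1 .$$
Let $\Theta_{p,m}$ be the unique solution $\Theta>1$ of
$$\Theta-\ln\Theta=\ln\widehat m+\frac1{\widehat m},\qquad\text{where }\ \widehat m=\frac{m+p}{p+1}>1 .$$
Then $\Theta_{p,m}=\ln\widehat m+\ln\ln\widehat m+o(1)$ as $\widehat m\to\infty$.

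**Theorem 1.** *Let $A$ be dissipative, $m\ge2$ and $p\in\mathbb N_0$. For every finite $t\in(0,t_*]$,*
$$\|l_{p,m}(t)\|_2\le L_{p,m}(t)\le\min\Big\{\Lambda\Big(\frac{1+\rho(t)}{p+1}\Big),\ \Theta_{p,m}\Big\}\;t\cdot\mathrm{tol}.$$

*Proof.* Let $X$ be the quantity in (2.4), and put $R=G(t)/(q\tau t^q)$. With $u=(s/t)^q$, inequality (3.2) reads
$$G(s)\le\frac{q\tau t^q\,u}{1-u+u/R}.$$
Since $|d(s)|\,ds=G(s)\,du/(qu)$, we obtain $X\le\Lambda(R)$. From $Q(t)\le\tau$ we have $R\le(1+\rho(t))/q$, which gives the first bound.

By (3.1) we also have $R\le\widehat mX$, so that $X\le\Lambda(\widehat mX)$. For $X>1$ this is equivalent to $X-\ln X\le\ln\widehat m+1/\widehat m$. Hence $X\le\Theta_{p,m}$. ∎

**Remark 1.** If the step size is computed from $\Theta_{p,m}\zeta_{p,m}$ in place of $\zeta_{p,m}$, the tolerance is met for every dissipative problem. The factor is moderate:
$$\Theta_{0,10}<3.72,\qquad\Theta_{0,30}<5.06,\qquad\Theta_{0,100}<6.49 .$$
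For a fixed problem and $\mathrm{tol}\to0$, the step size is multiplied by $\Theta_{p,m}^{-1/(m-1)}$. For $p=0$ and $m=30$, this is a reduction by less than 6%.

**Remark 2.** Theorem 1 does not cover later solutions of $\zeta_{p,m}(t)=t\cdot\mathrm{tol}$. The estimate tends to zero at every positive zero of the defect, whatever the error is there.

**Real Ritz values.** In this case the effective order is monotone for all $t$, and no safety factor is needed. For probability densities, monotonicity of $td'/d$ is studied as multiplicative strong unimodality [5]. We include a short proof and make no claim of novelty for this property.

**Proposition 3.** *If $A$ is dissipative and all Ritz values are real, then $\rho$ is nonincreasing on $(0,\infty)$. Moreover, $\|l_{p,m}(t)\|_2\le\zeta_{p,m}(t)$ whenever $\rho(t)>-1$.*

*Proof.* The function $d$ is a convolution of the log-concave functions $e^{t\lambda}\mathbf 1_{t\ge0}$. Hence it is positive and log-concave on $(0,\infty)$ [8], and $d(t-s)/d(t)$ is nondecreasing in $t>s$. Differentiating the identity in (3.1) gives
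$$\rho(t)=m+p-1+\int_0^tW'(s)\,\frac{d(t-s)}{d(t)}\,ds .$$
Since $W'\le0$, the function $\rho$ is nonincreasing. Consequently,
$$t\,d(t)=\int_0^t(1+\rho(s))\,d(s)\,ds\ge(1+\rho(t))\int_0^td(s)\,ds,$$
and (2.2) completes the proof. ∎

## 4 Sharpness in the skew-symmetric case

Near a large time $n$, the condition $Q=\tau$ essentially says that $d^2/d'$ is constant. This equation is solved by $1/(n-t)$, whose integral diverges logarithmically. The next proposition provides divided differences which are almost as large as this profile over almost $\ln m$ units of logarithmic scale, and which do not trigger the step size rule at an earlier time.

**Proposition 4.** *Let $p\in\mathbb N_0$ and $0<\varepsilon<1/4$. Put*
$$k=\lceil\ln^2m\rceil,\qquad n=m+p-k,\qquad T=n-k^2 .$$
*For all sufficiently large $m$, there are distinct nodes $\lambda_1,\dots,\lambda_m\in i\mathbb R$, symmetric about $0$, and a number $K>0$ such that the real function $d(t)=\exp_t[\lambda_1,\dots,\lambda_m,0_p]$ has the following properties.*

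*(a) For $0<t\le T$,*
$$d(t)>0,\qquad d'(t)>0,\qquad\frac{d(t)^2}{d'(t)}<(1+5\varepsilon)K\Big(\frac tn\Big)^{p+1}.$$

*(b) For $k^2\le\sigma\le m^{1-\varepsilon}$,*
$$d(n-\sigma)>(1-2\varepsilon)\,K/\sigma .$$

*Proof.* See Appendix B.

**Theorem 2.** *Let $p\in\mathbb N_0$ and $0<\varepsilon_0<1$. For all sufficiently large $m$, there are a real skew-symmetric tridiagonal matrix $A$ of order $m+1$ and a tolerance $\mathrm{tol}>0$ such that, for $v=e_1$, the step size $t_*$ is finite and*
$$\|l_{p,m}(t_*)\|_2\ge(1-\varepsilon_0)\,(\ln m)\;t_*\cdot\mathrm{tol}.$$
*The defect $\delta_{p,m}$ is positive and strictly increasing on $(0,t_*]$.*

*Proof.* Apply Proposition 4 with $\varepsilon=\varepsilon_0/8$, and put $\tau=(1+5\varepsilon)Kn^{-p-1}$.

*The matrix.* Run the Lanczos method on $\operatorname{diag}(\lambda_j/i)$, starting from a vector with equal entries. The nodes are distinct and symmetric. Hence the result is a Jacobi matrix $J$ of order $m$ with zero diagonal and off-diagonal entries $b_j>0$.

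Let $H_m$ be the tridiagonal matrix with zero diagonal, subdiagonal $b_j$ and superdiagonal $-b_j$. It is diagonally similar to $iJ$, so its eigenvalues are $\lambda_1,\dots,\lambda_m$. For $h>0$ set
$$A=\begin{pmatrix}H_m&-he_m\\ he_m^*&0\end{pmatrix},\qquad v=e_1,\qquad\mathrm{tol}=h\gamma_m\tau .$$
The Arnoldi method returns $H_m$, $h$ and $v_{m+1}=e_{m+1}$. Neither $t_*$ nor the quantity (2.4) depends on $h$.

*The step size.* By (a), we have $Q<t^{-p-1}d^2/d'<\tau$ on $(0,T]$. Thus $t_*>T$. For finite $t\in[T,t_*]$, inequality (3.2) with $s=T$ and property (b) give
$$1-\Big(\frac Tt\Big)^{q}\le\frac{q\tau T^q}{G(T)}=O(k^2/n).$$
Therefore $t_*$ is finite, and $t_*=(1+o(1))n$.

By Proposition 2, $d$ is positive and $G$ is increasing up to $t_*$. On $[T,t_*]$ it follows that $1+\rho(t)\ge G(T)/(\tau t_*^q)$, and the right-hand side tends to infinity. So $d'>0$ on this interval as well.

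*The error.* From (2.4) and (b) we obtain, for large $m$,
$$\frac{L_{p,m}(t_*)}{t_*\cdot\mathrm{tol}}\ge(1-o(1))\,\frac{1-2\varepsilon}{1+5\varepsilon}\,\ln\frac{m^{1-\varepsilon}}{k^2}>(1-8\varepsilon)\ln m .$$
Now fix $m$ and let $h\to0$. Then $e^{sA}e_{m+1}\to e_{m+1}$ uniformly on $[0,t_*]$. Since the defect is positive, (2.1) shows that $\|l_{p,m}(t_*)\|_2/L_{p,m}(t_*)\to1$. Every sufficiently small $h$ therefore has the required property. ∎

Theorems 1 and 2 together determine the worst case.

**Corollary 1.** *For every fixed $p\in\mathbb N_0$,*
$$\lim_{m\to\infty}\frac{C_{p,m}}{\ln m}=1 .$$
*The same holds if the supremum is restricted to real skew-symmetric matrices.*

In particular, any safety factor depending only on $m$ and $p$ which makes the rule reliable for all dissipative problems and tolerances is at least $(1-o(1))\ln m$.

**Remark 3.** Theorem 2 is an asymptotic worst-case statement. The examples have a small entry $h_{m+1,m}$ and a small tolerance, both depending on $m$. We do not claim that $\Theta_{p,m}$ is nearly attained for moderate $m$, or at a prescribed relative accuracy.

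## 5 Conclusions and outlook

For dissipative problems in exact arithmetic, stopping at the first time the effective order estimate reaches the tolerance is reliable up to the explicit factor $\Theta_{p,m}$. For fixed $p$ this factor is asymptotically optimal. The position of the Ritz values matters: no factor is needed on the real axis, while the full factor $\ln m$ is needed on the imaginary axis. Monitoring the defect for oscillations does not remove the need for it, since the defect is monotone in our examples.

We leave open the exact value of $C_{p,m}$ for moderate $m$, and the worst case for Ritz values in a sector around the negative real axis.

## Appendix A. Auxiliary results for the construction

Fix $0<\varepsilon<1/4$ and put $a=1+\varepsilon$. Powers and logarithms take their principal values. For a large parameter $\kappa$ and the angle $\alpha$ of the next proposition, we write
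$$\Delta=2\pi/\kappa,\qquad r_j=e^{j\Delta},\qquad w_j=r_je^{i\alpha}\qquad(j\in\mathbb Z).$$

We first construct a function with saddle points of equal height at all $w_j$.

**Proposition 5.** *For large $\kappa$ there are $b\in\mathbb C$ and $\alpha$, with $\pi/2<a\alpha<\pi/2+2/\kappa$, such that*
$$\Sigma(w)=w^a\big(1+bw^{-i\kappa}+\bar bw^{i\kappa}\big)$$
*has the following properties.*

*(i) $|\Sigma(w)-w^a|\le(5/\kappa)|w|^a$ for $|\arg w|\le\alpha$.*

*(ii) $\operatorname{Re}\Sigma(re^{i\alpha})=-c_0r^a(1-\cos(\kappa\ln r))$ for $r>0$, where $c_0=-\cos(a\alpha)>0$.*

*(iii) $\Sigma'(w_j)=0$ for all $j$.*

*Proof.* For $a\alpha\in[\pi/2,\pi/2+2/\kappa]$, put
$$B=\frac{c_0}{1+e^{-2(\kappa+ia)\alpha}},\qquad b=Be^{-(\kappa+ia)\alpha}.$$
Then $\bar be^{(ia-\kappa)\alpha}=c_0-\bar B$, and hence
$$\Sigma(re^{i\alpha})=r^a\big(e^{ia\alpha}+Br^{-i\kappa}+(c_0-\bar B)r^{i\kappa}\big).$$
Taking real parts gives (ii). Property (i) follows from $|b|e^{\kappa\alpha}=|B|\le(2+o(1))/\kappa$.

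At $r=r_j$, the derivative of the last display with respect to $\ln r$ is
$$ir_j^a\big[a(\sin a\alpha+2\operatorname{Im}B)-\kappa(2\operatorname{Re}B-c_0)\big].$$
The bracket is real, continuous in $\alpha$, and independent of $j$. It equals $a>0$ at $a\alpha=\pi/2$, and $a-2+o(1)<0$ at $a\alpha=\pi/2+2/\kappa$. Choose $\alpha$ as a zero in between. ∎

For large $\kappa$, the angle $\alpha$ lies in a compact subinterval of $(\pi/3,\pi/2)$ depending only on $a$. Exponentials with the exponents $w_j$ then reproduce the desired profile.

**Proposition 6.** *Let $U_\nu(\sigma)=\sigma^{-1-\nu}-(\sigma+D)^{-1-\nu}$. If $\kappa$ is large, then for $\nu\in\{0,1\}$ and all $\sigma,D>0$,*
$$\Big|\Delta\sum_{j\in\mathbb Z}w_j^{1+\nu}(1-e^{-Dw_j})e^{-\sigma w_j}-U_\nu(\sigma)\Big|\le\frac\varepsilon2\,U_\nu(\sigma).$$

*Proof.* For $s>0$, apply Poisson summation to the Schwartz function $u\mapsto(se^{u+i\alpha})^{2+\nu}\exp(-se^{u+i\alpha})$. This gives
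$$\Delta\sum_j(sw_j)^{2+\nu}e^{-sw_j}=\sum_{l\in\mathbb Z}\Gamma(2+\nu-il\kappa)\,(se^{i\alpha})^{il\kappa}.$$
The term $l=0$ equals $1+\nu$. By Stirling's formula, the other terms are $O(|l\kappa|^{3}e^{-|l|\kappa(\pi/2-\alpha)})$. Their sum thus tends to zero as $\kappa\to\infty$, uniformly in $s$. Divide by $s^{2+\nu}$ and integrate over $[\sigma,\sigma+D]$. ∎

The contributions of the saddle points will be adjusted by Hermite interpolation. We use the familiar device of a squared sine kernel with a Gaussian factor.

**Proposition 7.** *Let $\mathcal J\subset\mathbb Z$ be finite. Suppose that $|y_j|,|y_j'|\le\theta r_j^a$ for $j\in\mathcal J$, and that $y_j=y_j'=0$ otherwise. Then there is a function $\psi$, analytic for $|\arg w|<\pi$ and real for $w>0$, such that $\psi(w_j)=y_j$ and $w_j\psi'(w_j)=y_j'$ for all $j$, and*
$$|\psi(w)|\le C\theta|w|^a\sum_{j\in\mathcal J}\exp\big(-\tfrac12\ln^2(r_j/|w|)\big).$$
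*The constant $C$ depends only on $a$ and $\kappa$.*

*Proof.* Put $u_j=j\Delta+i\alpha$, and consider the entire function
$$Y(u)=e^{-(u-i\alpha)^2}\left(\frac{\sin\frac{\kappa(u-i\alpha)}2\,\sin\frac{\kappa(u+i\alpha)}2}{u-i\alpha}\right)^2 .$$
It does not vanish at $u_0$. It has double zeros at all other $u_j$ and at all $\bar u_j$. Choose $A_j$ and $B_j$ such that $(A_j+B_j(u-u_j))Y(u-j\Delta)$ has value $y_j$ and derivative $y_j'$ at $u_j$. Then $|A_j|+|B_j|\le C\theta r_j^a$.

Let $F(u)$ be the sum of these functions over $j\in\mathcal J$, and define $\psi(e^u)=F(u)+\overline{F(\bar u)}$. The interpolation conditions hold by construction. The bound follows from $|Y(u)|\le Ce^{-(\operatorname{Re}u)^2}$ for $|\operatorname{Im}u|\le\pi$, together with $(1+|x|)e^{a|x|-x^2}\le Ce^{-x^2/2}$. ∎

Finally, we pass from an analytic function to imaginary nodes. For $\operatorname{Re}z>0$ let
$$w(z)=\frac z{z+\sqrt{1+z^2}}=\frac{1-e^{-2\operatorname{arsinh}z}}2 .$$
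Then $|w(z)-\frac12|<\frac12$ and $|w(z)|\le\min(1,|z|)$. Near $0$, the inverse function is $z(w)=w/\sqrt{1-2w}$. The next proof discretizes a logarithmic potential at the centroids of cells of equal mass, a standard technique in weighted approximation [13].

**Proposition 8.** *Let $\Phi$ be analytic in the disc $|w-\frac12|<\frac12$ and real on $(0,1)$. Suppose that $\Phi'$ is continuous on the closed disc and that $|\Phi'|\le n/2$, where $n\in\mathbb N$. Then there are $\eta_1,\dots,\eta_n\in[-1,1]$, symmetric about $0$, and $K_0>0$ such that*
$$\prod_{j=1}^n(z-i\eta_j)=K_0\exp\big(n\operatorname{arsinh}z-\Phi(w(z))+E(z)\big),\qquad|E(z)|\le\frac C{n\operatorname{Re}z}$$
*for $\operatorname{Re}z\ge1/n$, with an absolute constant $C$.*

*Proof.* Write $\Phi(\frac12(1-y))=\sum_{l\ge0}\phi_ly^l$, with real $\phi_l$. On $[-\pi/2,\pi/2]$ define
$$g(\vartheta)=\frac1\pi\Big(n-\operatorname{Re}\big[e^{-2i\vartheta}\,\Phi'\big(\tfrac12(1-e^{-2i\vartheta})\big)\big]\Big).$$
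This density is even, is at least $n/(2\pi)$, and has total mass $n$. For $l\ge1$ it satisfies $\int g(\vartheta)\cos(2l\vartheta)\,d\vartheta=l\phi_l$.

With $y=e^{-\operatorname{arsinh}z}$, we have $z-i\sin\vartheta=(1-ye^{i\vartheta})(1+ye^{-i\vartheta})/(2y)$. The part of its logarithm which is even in $\vartheta$ is therefore
$$\operatorname{arsinh}z-\ln2-\sum_{l\ge1}\frac{y^{2l}\cos(2l\vartheta)}l .$$
Hence
$$\int\log(z-i\sin\vartheta)\,g(\vartheta)\,d\vartheta=n(\operatorname{arsinh}z-\ln2)-\Phi(w(z))+\phi_0 .$$

Transport the measure $g\,d\vartheta$ to $[-1,1]$ by $\eta=\sin\vartheta$. Split $[-1,1]$ into $n$ intervals $X_j$ of mass one, and let $\eta_j$ be their centroids. The lengths satisfy $|X_j|\le2\pi/n$. In the Taylor expansion of $\log(z-i\eta)$ about $\eta_j$, the linear term integrates to zero. Replacing the integral by $\sum_j\log(z-i\eta_j)$ thus causes an error
$$|E(z)|\le\frac12\sum_j|X_j|^2\max_{\eta\in X_j}|z-i\eta|^{-2}\le\frac Cn\int_{\mathbb R}\frac{d\eta}{|z-i\eta|^2}=\frac{C\pi}{n\operatorname{Re}z}.$$
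Here we used that, for $\operatorname{Re}z\ge1/n$, the modulus $|z-i\eta|$ varies by a bounded factor on each $X_j$. ∎

## Appendix B. Divided differences with a prescribed profile

We prove Proposition 4. Two constants $\kappa$ and $\bar x$ are fixed in Step 1, and afterwards $m\to\infty$. Positive constants $c,C$ may depend on $p,\varepsilon,\kappa,\bar x$, whereas $c_a,C_a$ depend only on $a$. We write $f\asymp g$ for $cg\le f\le Cg$. All $o(\cdot)$ terms are uniform in the index $j$ and in the time variable.

We use the following elementary estimate. Let $F$ be analytic on the disc $|z-x|\le x/2$ and real on the real axis. If $|F|\le\theta$ on this disc and at $x+iy$, then
$$|\operatorname{Re}F(x+iy)-F(x)|\le32\,\theta\min(1,y^2/x^2). \tag{B.1}$$
For $|y|\le x/4$ this follows from Cauchy's estimates, because the linear Taylor term is imaginary. For $|y|\ge x/4$ it is trivial.

### Step 1. The contour

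Let $\mathcal C$ be the arc $z(re^{i\alpha})$, followed from $r=0$ until its real part reaches $\bar x$, and then continued by an upward vertical half-line. We have $z(w)=w+O(w^2)$ and $\cos3\alpha<0$. Hence, for small $\bar x$, the real part increases along the arc, and on the arc
$$\operatorname{Re}z\asymp r,\qquad\operatorname{Re}(z-\operatorname{arsinh}z)\le-cr^3. \tag{B.2}$$

For $0<x<\bar x$, let $I_x$ be the vertical segment through $x$ which joins $\mathcal C$ to its mirror image in the real axis. Its half-length lies between $x$ and $C_ax$. For $x\ge\bar x$, let $I_x$ be the whole line $\operatorname{Re}z=x$.

Let $x<\bar x$. If $\bar x$ is small, then on $I_x$
$$\partial_y\arg w(x+iy)=\operatorname{Re}\big(z^{-1}-(1+z^2)^{-1/2}\big)>0 .$$
So $|\arg w(z)|\le\alpha$ on $I_x$. The same holds on the disc $|z-x|\le x/2$, where $|\arg z|\le\pi/6$. On both sets, Proposition 5(i) gives
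$$|\Sigma(w(z))-z^a|\le C_a(\kappa^{-1}+\bar x)\,x^a .$$
On the other hand, $\partial_y\operatorname{Re}z^a=-a\operatorname{Im}z^{a-1}$ implies
$$\operatorname{Re}(x+iy)^a-x^a\le-c_ax^a\min(1,y^2/x^2).$$
In view of (B.1), we can fix a large $\kappa>2\pi$ and a small $\bar x<1$ such that Propositions 5 and 6 apply and, for $x<\bar x$ and $x+iy\in I_x$,
$$|\Sigma(w(x))-x^a|\le\frac{x^a}4,\qquad\operatorname{Re}\Sigma(w(x+iy))-\Sigma(w(x))\le-cx^a\ln\Big(1+\frac{y^2}{x^2}\Big). \tag{B.3}$$

### Step 2. The nodes

With $k$ and $n$ as in Proposition 4, put
$$M=\frac nk,\qquad x_*=\Big(\frac kM\Big)^{1/a},\qquad D=\frac1{k^4x_*}.$$
Then $x_*=m^{-1/a+o(1)}$. In particular, $nx_*\to\infty$ and $nx_*^3\to0$. Define
$$P(z)=n(z-\operatorname{arsinh}z)-k\log(z/x_*),\qquad Z=\min_{0<x\le20x_*}e^{P(x)+M\Sigma(w(x))}.$$
By (B.3), the exponent at $x=ux_*$ is at least $k(u^a/2-\ln u)\ge0$. At $x=x_*$ it is at most $2k$. Thus $1\le Z\le e^{2k}$.

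Call an index $j$ *active* if $kx_*\le r_j\le1/k$. Set
$$N_j=Mr_j^a=k(r_j/x_*)^a,\qquad\chi_j=1-e^{-Dw_j},\qquad\Omega=-\frac{d^2}{ds^2}\Sigma(e^{i\alpha+s})\Big|_{s=0}.$$
Proposition 5(ii) gives $\operatorname{Re}\Omega=c_0\kappa^2>0$. For all $j$ we have $|\chi_j|\le\min(2,Dr_j)$. For active $j$ we have
$$|\chi_j|\ge ck^{-4},\qquad N_j\ge k^{1+a},\qquad nr_j^3/N_j\le k^{a-2}.$$
Consequently, for active $j$ and complex $|s|\le1$,
$$|P(z(w_je^s))|\le C\big(nr_j^3+k\ln(r_j/x_*)\big)=o(N_j). \tag{B.4}$$

We now choose $\psi$ by Proposition 7, with $\mathcal J$ the set of active indices, and put
$$\Phi=M\Sigma+\psi,\qquad S(z)=P(z)+\Phi(w(z)).$$
The interpolation data are chosen such that, at $z_j=z(w_j)$ for active $j$,
$$S'(z_j)=0,\qquad e^{S(z_j)}=\pi i\,Z\Delta\,\chi_j\sqrt{N_j\Omega/(2\pi)}. \tag{B.5}$$

This is possible with data of size $o(N_j)$. For the derivative, use $\Sigma'(w_j)=0$, (B.4) and Cauchy's estimate. For the value, note that $M\Sigma(w_j)$ is imaginary and can be reduced modulo $2\pi i$. The term $P(z_j)$ is $o(N_j)$ by (B.4), and the logarithm of the prescribed value is $O(k+\ln N_j)=o(N_j)$.

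Proposition 7 therefore yields
$$|\psi(w)|\le o(1)\,M|w|^a\ \text{ for }|\arg w|<\pi,\qquad\psi(w)=o(1)\ \text{ for }0<w\le20x_*. \tag{B.6}$$
In the second case the bound is $Ck\exp(-\frac14\ln^2(k/20))$, since $r_j/w\ge k/20$ for active $j$.

In particular, $|\Phi(w)|\le CM|w|^a$ for $|\arg w|<\pi$. Hence $|\Phi'(w)|\le CM|w|^{a-1}$ for $\operatorname{Re}w\ge0$. Since $M=o(n)$, Proposition 8 applies. As nodes $\lambda_1,\dots,\lambda_m$ we take $i\eta_1,\dots,i\eta_n$ and $k-p$ zeros. The repeated zeros are separated in Step 7.

Put $K=Z/(K_0x_*^k)$. For $0\le\sigma<n$ and $\nu\in\{0,1\}$, Laplace inversion gives
$$d^{(\nu)}(n-\sigma)=\frac KZ\,J_\nu(\sigma),\qquad J_\nu(\sigma)=\frac1{2\pi i}\int z^\nu e^{S(z)-\sigma z-E(z)}\,dz. \tag{B.7}$$
For any $x\ge1/n$ we may integrate upwards along $I_x$, together with the parts of $\mathcal C$ and its mirror image which lie to the right of $I_x$.

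### Step 3. The real saddle point

Let $N(x)=M\min(x,1)^a+n\min(x,1)^3$. By (B.3) and (B.6),
$$\tfrac12Mx^a\le\Phi(w(x))\le\tfrac32Mx^a\qquad\text{for }x<\bar x .$$
Also, $|\Phi(w(z))|\le CM=o(n)$ in the whole right half-plane. It follows that $S(x_*)\le2k$ and
$$S(x)\ge cN(x)-k\ln(x/x_*)\qquad\text{for all }x>0, \tag{B.8}$$
$$S(x)\ge\frac{kx}{3x_*}\ \text{ for }20x_*\le x<\bar x,\qquad S(x)\ge cnx\ \text{ for }x\ge\bar x. \tag{B.9}$$
For the first part of (B.9) we used $u/2-\ln u\ge u/3$ for $u\ge20$.

Fix $0\le\sigma<n$. The function $S(x)-\sigma x$ tends to $+\infty$ at both ends of $(0,\infty)$. From now on, let $x$ be a global minimizer, and write
$$N=N(x),\qquad Z_\sigma=e^{S(x)-\sigma x}.$$

If $x\le x_*$, then $S(x)\le S(x_*)\le2k$. By (B.8), we thus have $x\ge e^{-2}x_*$ in all cases. Hence $N\ge ck$, and $E=o(1)$ on the contour. The definition of $Z$ and (B.6) give $Z_\sigma\le2Z$. If $\sigma\le1/x_*$, then (B.9) excludes $x>20x_*$. Therefore
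$$e^{-2}x_*\le x\le20x_*,\qquad N\asymp k,\qquad Z_\sigma\asymp Z\qquad\text{for }\sigma\le1/x_*. \tag{B.10}$$

Next we show that
$$\operatorname{Re}S(x+iy)-S(x)\le-cN\ln(1+y^2/x^2)\qquad\text{on }I_x. \tag{B.11}$$
Put $\xi=\operatorname{Re}\operatorname{arsinh}(x+iy)$ and $\theta=x^2/(1+x^2)$. Then
$$\sinh^2\xi=x^2+y^2\tanh^2\xi\ge x^2+\theta y^2 .$$
Convexity of $u\mapsto\operatorname{arsinh}e^u$ and concavity of the logarithm give
$$\xi-\operatorname{arsinh}x\ge\tfrac12\theta^{1/2}\ln(1+\theta y^2/x^2)\ge\tfrac12\theta^{3/2}\ln(1+y^2/x^2).$$
This supplies the part $n\min(x,1)^3$ of $N$ in (B.11). The term $-k\ln|z|$ decreases with $|y|$. For $x<\bar x$, the remaining part of $N$ is supplied by (B.3), and $\psi$ is absorbed by (B.1) and (B.6). For $x\ge\bar x$ we have $N\asymp n$, and all of $\Phi=o(n)$ is absorbed by (B.1). This proves (B.11).

On the disc $|z-x|\le x/2$ we have $|S''|\le CN/x^2$. This follows by differentiating $P$ and applying Cauchy's estimate to $\Phi(w(z))$. Hence $|S'''|\le CN/x^3$ for $|z-x|\le x/4$. Together with (B.11), we also obtain $S''(x)\asymp N/x^2$.

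Now substitute $y=xu/\sqrt N$ in the integral over $I_x$, and divide the integrand by $x^\nu Z_\sigma$. Since $S'(x)=\sigma$, the result for bounded $u$ is $\exp(-x^2S''(x)u^2/(2N))+o(1)$. By (B.11), it is bounded throughout by
$$2(1+u^2/N)^{1/2-cN}\le\frac C{1+u^2}.$$
The contribution $R_\nu$ of $I_x$ to $J_\nu$ is real by symmetry. It is thus positive, and
$$R_\nu\asymp x^{1+\nu}N^{-1/2}Z_\sigma. \tag{B.12}$$

### Step 4. The inactive part of the contour

Divide the arc into cells $z(w_je^s)$, $|s|\le\Delta/2$. By Proposition 5(ii), on each cell
$$\operatorname{Re}M\Sigma(w_je^s)\le-cN_js^2 .$$
If $j$ is not active, then $\psi$ has a double zero at $w_j$. By (B.6) and Cauchy's estimate, $|\psi(w_je^s)|\le o(N_j)s^2$. Hence $\operatorname{Re}\Phi\le0$ on this cell.

Along the vertical half-line of $\mathcal C$, the function $\operatorname{Re}\operatorname{arsinh}z$ increases. So (B.2) gives $n\operatorname{Re}(z-\operatorname{arsinh}z)\le-cn$ there, which dominates $\Phi=o(n)$.

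On all these parts we therefore have $|e^{S(z)}|\le(x_*/|z|)^k$. The length of $\mathcal C\cap\{|z|\le r\}$ is at most $Cr$, and $\operatorname{Re}z\ge x$ on the contour. By (B.8) and (B.12), their total contribution to $J_\nu$ is at most
$$Cx^{1+\nu}(x_*/x)^ke^{-\sigma x}\le C\sqrt N\,e^{-cN}R_\nu=o(R_\nu). \tag{B.13}$$

### Step 5. The range $k^2\le\sigma\le1/x_*$

By (B.10), all active cells belong to the contour. We have $M\Sigma(w_je^s)=N_j\Sigma(e^{i\alpha+s})$. On an active cell, (B.4)–(B.6) and Cauchy's estimate therefore give
$$S(z(w_je^s))-S(z_j)=N_j\big(\Sigma(e^{i\alpha+s})-\Sigma(e^{i\alpha})\big)+o(N_j)s^2. \tag{B.14}$$
The real part is at most $-cN_js^2$. By Laplace's method and (B.5),
$$\int_{-\Delta/2}^{\Delta/2}e^{S(z(w_je^s))}\,ds=(1+o(1))\,\pi i\,Z\Delta\,\chi_j .$$
The corresponding integrals of $|e^S|$ and $|s\,e^S|$ are $O(Z|\chi_j|)$ and $o(Z|\chi_j|)$, respectively.

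On the cell we have $|z-w_j|\le Cr_j(|s|+r_j)$, and both $z$ and $w_j$ have real part at least $cr_j$. Hence, with a smaller $c$ and uniformly in $\sigma\ge0$,
$$\Big|z^\nu e^{-\sigma z}\frac{dz}{ds}-w_j^{1+\nu}e^{-\sigma w_j}\Big|\le C(|s|+r_j)\,r_j^{1+\nu}e^{-c\sigma r_j}.$$
Recall that $r_j\le1/k$ and $E=o(1)$. The cell and its mirror image thus contribute to $J_\nu$ the amount
$$Z\Delta\operatorname{Re}\big(w_j^{1+\nu}\chi_je^{-\sigma w_j}\big)+o(1)\,Zr_j^{1+\nu}|\chi_j|e^{-c\sigma r_j}.$$
The error terms add up to $o(ZU_\nu(\sigma))$, because
$$\sum_{j\in\mathbb Z}r_j^{1+\nu}|\chi_j|e^{-c\sigma r_j}\le C\min(\sigma^{-1-\nu},D\sigma^{-2-\nu})\le CU_\nu(\sigma).$$

We extend the sum of the main terms to all $j\in\mathbb Z$. The indices with $r_j<kx_*$ change it by at most
$$CZD(kx_*)^{2+\nu}\le CZx_*^{1+\nu}/k .$$
The indices with $r_j>1/k$ change it by at most $CZe^{-ck}$, since $\sigma\ge k^2$. Both changes are $o(R_\nu)$. Indeed, $R_\nu\asymp Zx_*^{1+\nu}k^{-1/2}$ by (B.10) and (B.12), and $e^{-ck}$ decays faster than every power of $m$.

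Proposition 6 and (B.13) now give
$$J_\nu=(1+\theta_\nu)\,ZU_\nu(\sigma)+(1+o(1))R_\nu,\qquad|\theta_\nu|\le\varepsilon. \tag{B.15}$$
Both summands are positive. Moreover,
$$\frac{U_0^2}{U_1}=\frac D{2\sigma+D}\le1,\qquad\frac{R_0^2}{R_1}=O(Zk^{-1/2}).$$
For positive numbers, $(f_1+f_2)^2/(g_1+g_2)\le f_1^2/g_1+f_2^2/g_2$. Therefore
$$\frac{J_0^2}{J_1}\le\Big(\frac{(1+\varepsilon)^2}{1-\varepsilon}+o(1)\Big)Z .$$
We have $(1+\varepsilon)^2/(1-\varepsilon)<1+5\varepsilon$ and $(n-\sigma)/n\to1$. This proves (a) in the present range.

Since $1/a>1-\varepsilon$, we have $m^{1-\varepsilon}=o(D)$. The interval in (b) therefore lies in the present range, and $\sigma U_0(\sigma)\to1$ on it. So (B.15) also proves (b).

### Step 6. The range $1/x_*\le\sigma<n$

By (B.5) and (B.14), $|e^S|\le CZ\sqrt n$ on the active cells. Their total length is bounded. Their parts which belong to the contour thus contribute at most
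$$CZ\sqrt n\,\exp\big(-\sigma\max(x,ckx_*)\big).$$
We compare this with $R_\nu\ge cn^{-3}e^{S(x)-\sigma x}$.

- If $x\le20x_*$, then $e^{S(x)}\ge Z/2$. The ratio is at most $Cn^4e^{-(ck-20)}$.
- If $20x_*<x<\bar x$, then $S(x)\ge6k$ by (B.9), while $Z\le e^{2k}$. The ratio is at most $Cn^4e^{-4k}$.
- If $x\ge\bar x$, the contour contains no active cell.

Together with (B.13), this shows that $J_\nu=(1+o(1))R_\nu>0$. By (B.12),
$$J_0^2/J_1\le Ck^{-1/2}Z_\sigma .$$

Let $t=n-\sigma$. For $t\ge n/2$, assertion (a) now follows from $Z_\sigma\le2Z$. For $t\le n/2$, we compare the minimum of $S(x)-\sigma x$ with the value at $n/t$. Using $\operatorname{arsinh}u\ge\ln(2u)$, we find
$$\ln Z_\sigma\le n-n\ln(2n/t)+CM\le-\frac n4\ln\frac nt .$$
Thus $Z_\sigma\le(t/n)^{p+1}\le Z(t/n)^{p+1}$, and (a) follows here as well.

### Step 7. Distinct nodes

Fix a large $m$. The functions $d(t)/t^{m+p-1}$ and $d'(t)/t^{m+p-2}$ are positive on the compact interval $[0,T]$, and they are jointly continuous in $t$ and the nodes. Hence $t^{-p-1}d^2/d'$, extended by $0$ at $t=0$, is also jointly continuous near the chosen nodes.

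The strict inequalities in (a) and (b) therefore persist under small symmetric perturbations of the nodes along $i\mathbb R$. Such a perturbation makes the nodes distinct. This completes the proof of Proposition 4. ∎
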